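# Discrete Sketches and Differential Privacy in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Blocki *et al.* (FOCS 2012) proved that a Gaussian sketch of well-conditioned data is differentially private, and asked about other Johnson-Lindenstrauss transforms. The sign matrices in common use are not private, because they leak parities. We show that such fine-scale effects are the only obstruction. After noise of variance $O(\log n\log(1/\delta))$ is added to each entry, a sign sketch of $n$ unit-norm records satisfies the privacy bound of the Gaussian sketch, with the same leading constant. This variance does not depend on $\varepsilon$, the sketch size, or the dimension. The theorem extends to the sparse transform of Kane and Nelson. On integer data, padding of polylogarithmic weight can replace the noise.

These results follow from a dimension-free central limit theorem for the score function. Take any sum of $n$ independent vectors in the unit ball and add Gaussian noise of variance $O(\log n)$. We prove that the Fisher information matrix of the result is within a factor $1+O(1/\lambda)$ of its inverse covariance, where $\lambda$ is the least eigenvalue of the covariance. The summands need no density, and their coordinates may be dependent. The amount of noise and the rate are both optimal. It follows that every such sum, with logarithmic smoothing, hides a shift as well as a Gaussian of the same covariance, even when it is far from Gaussian in total variation.

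**Keywords.** Johnson-Lindenstrauss transform, Differential privacy, Fisher information, Central limit theorem.

## 1 Introduction

Blocki, Blum, Datta and Sheffet [6] showed that multiplying a well-conditioned matrix $A\in\mathbb R^{n\times d}$ by a secret $r\times n$ Gaussian matrix is differentially private. The randomness already spent on compression hides each record behind the others. They asked whether cheaper transforms do the same. Upadhyay [23] took up the question for circulant matrices, with the aim of keeping the Gaussian guarantees while making the transform easier to sample and apply.¹ A later version [24] shows that several known sparse transforms are not private. For a sign matrix the failure is immediate: a signed sum of zeros and ones reveals the parity of the number of ones.

The underlying question goes beyond sketching. Sign sketches, minibatch gradients and sums of random records all contain a sum of many independent bounded vectors. Does such a sum give the privacy that its covariance suggests?

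Approximation in total variation cannot answer this. Its error is added to $\delta$, and it fails in high dimension. If $A$ consists of $\lambda$ copies of the identity and $d\gg\lambda^2$, the empirical fourth moment distinguishes a single row of a sign sketch from a Gaussian.

We show that the answer is nevertheless yes, after a little smoothing. A *dithered sum* is a random vector
$$Y=X_1+\dots+X_n+G$$
with independent terms, where $\mathbb EX_i=0$, $|X_i|\le1$, and the *dither* $G$ has law $\mathcal N(0,\Gamma)$. We write $\tau^2$ for the least eigenvalue of $\Gamma$, $S$ for the covariance of $Y$, and $\lambda$ for the least eigenvalue of $S$. The *score* is $\rho=-\nabla\log\varphi$, where $\varphi$ is the density of $Y$. A Gaussian with covariance $S$ has score $S^{-1}y$.

**Theorem 1.** There is an absolute constant $C$ with the following property. If $p\ge2$ and $\tau^2\ge Cp\log(en)$, then in every dimension and for every vector $v$,
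$$\big\|\langle v,\rho(Y)-S^{-1}Y\rangle\big\|_p\le\frac{Cp}{\sqrt\lambda}\,\sqrt{v^{\mathsf T}S^{-1}v}.$$

The dither may have variance $O(\log n)$ while $\lambda$ is of order $n$. Almost all of the smoothness then comes from the discrete summands.

¹ We do not use the privacy theorem of [23], which needs a restriction. If all $n$ rows are kept and $d\ge2$, the output lies in one of finitely many subspaces of dimension at most $n$ determined by $A$. The output on a generic neighbour almost surely avoids them.

OVERVIEW OF THE CONSTRUCTION. We publish $\Phi A+\tau N$, where $\Phi$ is an unmodified discrete sketching matrix and $N$ is standard Gaussian. Theorem 5 gives the privacy guarantee, and Theorem 11 treats arbitrary dithered sums. Theorem 12 removes the Gaussian noise for integer data. Theorem 13 gives the lower bounds.

TECHNIQUES USED FOR THEOREM 1. The usual ways to bound the score of a sum differentiate either the densities of the summands or the Gaussian part. The summands have no densities here. Differentiating the Gaussian part gives a bound of order $1/\tau$, whereas we need $1/\sqrt\lambda$.

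We use a recursion instead. An exact identity writes a derivative of $\varphi$ as a linear function times $\varphi$, plus finite differences of other derivatives of $\varphi$. A small piece of the dither turns each finite difference into a small random multiplier. Bessel's inequality then merges the $n$ error terms into one derivative, in a random and much shorter direction, with no loss in $n$ or the dimension. Each piece of the dither thus halves the error, and $O(\log n)$ pieces suffice.

TECHNIQUES USED FOR THE PRIVACY PROOF. A record enters a sketch with a random sign, so its leading effect is a second derivative of the density. We split the other records into groups of nearly equal covariance and put one derivative on each of two groups. Averaging over pairs of groups recovers the Gaussian constant.

| Method | Matrix | Sufficient $\lambda_{\min}(A^{\mathsf T}A)$ | Added variance |
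|---|---|---|---|
| Blocki *et al.* [6] | Gaussian | $\tilde O(r/\varepsilon^2)$ | $0$ |
| Lev *et al.* [18] | Gaussian | $\approx\sqrt{rL}/\varepsilon$ | $0$ |
| Kenthapadi *et al.* [17] | public signs | no condition | $O(rL/\varepsilon^2)$ |
| This paper | signs | $(1+\eta)\sqrt{rL}/\varepsilon$ | $O_\eta(L\log n)$ |
| This paper | $s$ signs per column | $(1+\eta)\sqrt{rL}/\varepsilon$ | $O_\eta((r/s)L\log n)$ |

Table 1: Records have norm at most one, entries of the matrix have variance one, $L=\log(2/\delta)$, $\varepsilon\le1$, and $r,s\gg L$.

RELATED WORK. Sheffet [21] and Lev *et al.* [18] sharpened the Gaussian analysis. The fast mechanism of Lev *et al.* [19] compresses the data first and obtains its privacy from a dense Gaussian second stage. Kapralov, Potluru and Woodruff [16] imitate a Gaussian sketch in total variation, also with a dense Gaussian stage, whose size is polynomial in $d$ and $1/\delta$.

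The privacy of binomial noise is known when coordinates are independent [2]. Privacy from randomness in the data was studied in [5, 12], and privacy from minibatch noise was studied empirically in [13].

Fisher information bounds for summands with regular densities go back to Stam [22], with rates in [3, 14]. Bobkov and Marsiglietti [7] studied discrete sums with one smoothing term in fixed dimension and identified the lattice obstruction. For bounded vectors, Zhai [25] and Eldan, Mikulincer and Zhai [11] obtained Wasserstein bounds that grow as $\sqrt d$. Bonis [8] obtained such bounds by estimating the score of a smoothed sum. We know of no earlier dimension-free score bound at logarithmic smoothing.

Two of our ingredients are classical. Iterating a leave-one-out identity is a device from Stein's method [4], and writing the score of a sum as a conditional expectation is the basis of Stam's inequality. The contraction in Lemma 7 is the new step.

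## 2 Preliminaries, Notations, and Basic Definitions

NOTATIONS. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\ell=\log(en)$. For a tensor $T$ of order $m$, put $|T|_{S^{-1}}=|(S^{-1/2})^{\otimes m}T|$. Put $\Sigma=\sum_i\mathrm{Cov}(X_i)$, so that $S=\Sigma+\Gamma$. The letters $c,C$ denote absolute constants that may change from line to line, and $C_\eta$ depends only on $\eta$.

PRIVACY MODEL. Two matrices are *neighbours* if one is obtained from the other by replacing a row with zero.

**Definition 1.** Random variables $U,U'$ are $(\varepsilon,\delta)$-*indistinguishable* if $\Pr[U\in E]\le e^\varepsilon\Pr[U'\in E]+\delta$ for every measurable $E$, and likewise with $U$ and $U'$ exchanged. A mechanism is *differentially private* if its outputs on every pair of neighbours are indistinguishable.

Indistinguishability is preserved by randomized post-processing.

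SCORES AND WEIGHTS. A *test function* is a bounded smooth function with bounded derivatives of every order. A random variable $\xi$ is a *weight* for a linear functional $\mathcal F$ if $\mathcal F(f)=\mathbb E[f(Y)\xi]$ for every test function $f$. If $g(Y)$ and $\xi$ are weights for the same functional, then $g(Y)=\mathbb E[\xi\mid Y]$, and so
$$\|g(Y)\|_p\le\|\xi\|_p.\tag{1}$$
By integration by parts, $f\mapsto\mathbb E\langle T,\nabla^mf(Y)\rangle$ has the weight
$$H_T=(-1)^m\langle T,\nabla^m\varphi(Y)\rangle/\varphi(Y).$$
In particular $H_v=\langle v,\rho(Y)\rangle$. The Fisher information matrix is $\mathcal J=\mathbb E[\rho(Y)\rho(Y)^{\mathsf T}]$.

Let $(\mathsf T_hf)(y)=f(y+h)$. An *average* is an operator $\int\mathsf T_h\,\omega(dh)$, where $\omega$ is a probability measure on $\{|h|\le2\}$. A *difference* is an operator $\pm(\mathsf A-\mathrm{Id})$, where $\mathsf A$ is an average. These operators commute with one another and with derivatives. Throughout, $\theta=1/100$.

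**Lemma 2.** There is $C_0\ge1$ such that the following holds for $p\ge2$ and $\sigma^2\ge C_0p$. Let $\mathsf R$ be a product of $a$ averages and $k$ differences, and let $Z$ be the sum of independent standard Gaussian vectors $Z_1,\dots,Z_{a+k}$. There is a function $\psi$ of these vectors such that $\|\psi\|_p\le2^a\theta^k$ and, for all $y$ and all bounded $f$,
$$\mathbb E(\mathsf Rf)(y+\sigma Z)=\mathbb E[f(y+\sigma Z)\psi].$$

*Proof.* Shifting $\sigma Z_j$ by $h$ multiplies its density by $e^x$, where $x=\langle h,Z_j\rangle/\sigma-|h|^2/(2\sigma^2)$. Since $|e^x-1|\le|x|(1+e^x)$, Cauchy-Schwarz gives $\|e^x-1\|_p\le C\sqrt p/\sigma\le\theta$. Integrating over $h$, an average contributes a factor of norm at most $2$, and a difference contributes one of norm at most $\theta$. Use a separate $Z_j$ for each operator and multiply the independent factors. □

We call an independent component $\sigma Z_j$ of the dither, with $\sigma^2\ge C_0p$, a *piece*.

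LINEAR ALGEBRA AND PROBABILITY. We use Bessel's inequality in the following form.

**Lemma 3.** Let $X_i'$ be random vectors with $\sum_i\mathbb E[X_i'X_i'^{\mathsf T}]\preceq\gamma S$. For any jointly distributed random scalars or tensors $U_i$ of a common order,
$$\Big|\sum_i\mathbb E[X_i'\otimes U_i]\Big|_{S^{-1}}^2\le\gamma\sum_i\mathbb E|U_i|_{S^{-1}}^2.$$

*Proof.* Change coordinates so that $S=\mathbb I$. For scalar $U_i$, take the inner product with a unit vector and apply Cauchy-Schwarz. For tensors, sum the resulting inequalities over the coordinates of $U_i$. □

The next lemma is proved in Appendix A.1.

**Lemma 4.** Let $\lambda\ge1$ and let $k$ be a power of two. Then $Y$ can be written as a sum of $k$ independent dithered sums, each with dither covariance $\Gamma/k$ and total covariance at least $(1/k-C\sqrt{\ell/\lambda})S$.

We also use Bernstein's moment inequality. A sum of independent centered variables, each bounded by $a$ and with total variance at most one, has $L^p$ norm at most $C(\sqrt p+pa)$.

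## 3 Discrete Sketches and Differential Privacy

**Description of the Family of Sketches.** Figure 1 describes the mechanism. Independent signs have $b=B=1$, and the ternary matrix of Achlioptas [1] has $b=1$ and $B=3$. In the sparse transform of Kane and Nelson [15], each $\phi_{ji}$ is $\sqrt b$ times a random signed basis vector, so $B=b=r/s$.

> **Input.** A matrix $A\in\mathbb R^{n\times d}$ with rows of norm at most $R$, and parameters $r=sb$ and $\tau$.
>
> 1. Draw independent vectors $\phi_{ji}\in\mathbb R^b$ for $j\le s$ and $i\le n$. Each has mean zero, identity covariance, and $|\phi_{ji}|^2\le B$.
> 2. Form column $i$ of $\Phi\in\mathbb R^{r\times n}$ by stacking $\phi_{1i},\dots,\phi_{si}$. Keep $\Phi$ secret.
> 3. Publish $\mathcal M(A)=\Phi A+\tau N$, where $N$ has independent $\mathcal N(0,1)$ entries.

Figure 1: A Family of Dithered Sketches

**Theorem 5.** *Privacy Guarantee.* Let $\eta,\delta\in(0,1)$, $L=\log(2/\delta)$, and $\tau^2\ge C_\eta BR^2\ell L$. Let $A'$ be obtained from $A$ by zeroing a row $a$, and put
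$$\gamma=a^{\mathsf T}(A'^{\mathsf T}A'+\tau^2\mathbb I)^{-1}a.$$
Then $\mathcal M(A)$ and $\mathcal M(A')$ are $(\varepsilon,e^\varepsilon\delta)$-indistinguishable, where
$$\varepsilon=\gamma\cdot\max\big\{(1+\eta)\sqrt{rL},\ C_\eta\sqrt b\,L\big\}.$$

The first term is the larger when $s\ge C_\eta^2L$. It matches the leading term $\gamma\sqrt{rL}$ for a Gaussian sketch [18]. The bound depends on the leverage $\gamma$ of the record, which can be much smaller than $R^2/\lambda_{\min}(A'^{\mathsf T}A')$.

We first prove Theorem 1, starting from an exact identity. Let $X_i'$ be an independent copy of $X_i$, and let $\mathbb E'$ integrate over these copies only. Put
$$\mathsf A_x=\int_0^1\mathsf T_{tx}\,dt,\qquad \mathsf D_i=\mathrm{Id}-\mathbb E\,\mathsf T_{X_i},$$
$$\mathsf R_{i,0}=\mathsf A_{X_i'}-\mathrm{Id},\qquad \mathsf R_{i,k}=\mathsf A_{X_i'}\mathsf D_i^k\quad(k\ge1).$$
Note that $\mathsf T_x-\mathrm{Id}=\partial_x\mathsf A_x$.

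**Lemma 6.** For every $K\ge1$, vector $u$ and test function $f$,
$$\mathbb E\big[f(Y)\langle u,Y-S\rho(Y)\rangle\big]=\sum_{k=0}^{K-1}\mathcal F_k(f)+\mathcal E_K(f),\tag{2}$$
where
$$\mathcal F_k(f)=\sum_i\mathbb E\big[\langle u,X_i'\rangle(\partial_{X_i'}\mathsf R_{i,k}f)(Y)\big],$$
$$\mathcal E_K(f)=\sum_i\mathbb E\big[\langle u,X_i'\rangle(\mathsf D_i^Kf)(Y-X_i+X_i')\big].$$
If $u^{\mathsf T}Su=1$ and the dither contains $K+1$ pieces, then $\mathcal E_K$ has a weight of $L^p$ norm at most $2\sqrt n\,\theta^K$.

*Proof.* For bounded $g$, independence gives $\mathbb Eg(Y-X_i)=\mathbb Eg(Y)+\mathbb E(\mathsf D_ig)(Y-X_i)$. Iterating,
$$\mathbb Eg(Y-X_i)=\sum_{k<K}\mathbb E(\mathsf D_i^kg)(Y)+\mathbb E(\mathsf D_i^Kg)(Y-X_i).$$
Apply this to
$$g=\mathbb E'[\langle u,X_i'\rangle\mathsf T_{X_i'}f]=\mathbb E'[\langle u,X_i'\rangle\partial_{X_i'}\mathsf A_{X_i'}f],$$
where the two expressions agree because $\mathbb EX_i'=0$. The left side becomes $\mathbb E[\langle u,X_i\rangle f(Y)]$.

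Now sum over $i$. In the term $k=0$, write $\mathsf A_{X_i'}=\mathrm{Id}+\mathsf R_{i,0}$. The identity part contributes $\mathbb E\,\partial_{\Sigma u}f(Y)$. Adding the Gaussian identity $\mathbb E[\langle u,G\rangle f(Y)]=\mathbb E\,\partial_{\Gamma u}f(Y)$ gives (2).

For the last claim, condition on all $X_i$ and $X_i'$, and apply Lemma 2 to $\mathsf T_{X_i'-X_i}\mathsf D_i^K$. Then use $\sum_i\mathbb E|\langle u,X_i'\rangle|\le\sqrt{n\,u^{\mathsf T}\Sigma u}\le\sqrt n$. □

**Lemma 7.** If $p\ge2$ and $\tau^2\ge Cp\ell$, then $\|H_v\|_p\le C\sqrt p\,|v|_{S^{-1}}$ for every $v$.

*Proof.* Let $m=\lceil\log_2n\rceil+1$ and $\sigma^2=\tau^2/m\ge C_0p$. Write $G=G_0+\sigma(Z_1+\dots+Z_m)$ with independent Gaussian terms, and put
$$Y_j=\sum_iX_i+G_0+\sigma(Z_1+\dots+Z_j).$$
Let $S_j$ and $\rho_j$ be the covariance and score of $Y_j$, and define
$$\Lambda_j=\sup\big\{\|\langle v,\rho_j(Y_j)\rangle\|_p:\ |v|_{S_j^{-1}}\le1\big\}.$$
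Since $\Sigma\preceq n\mathbb I$, the matrix $S_1$ is at most $1+n/\sigma^2$ times the covariance of the Gaussian part of $Y_1$. Integrating by parts in that Gaussian and using (1) gives $\Lambda_1\le\sqrt{p(1+n/\sigma^2)}\le\sqrt p+\sqrt n$.

For $j\ge2$, apply Lemma 6 to $Y_j$ with $K=j-1$ and $u^{\mathsf T}S_ju=1$. Fix $k\le j-2$. Lemma 2, applied to the last $k+1$ pieces of $Y_j$, replaces $\mathsf R_{i,k}$ by a multiplier $\psi_{i,k}$. For each fixed $X_i'$, its $L^p$ norm is at most $\theta_k:=2\theta^{\max(k,1)}$. Hence
$$\mathcal F_k(f)=\mathbb E\,\partial_Vf(Y_j),\qquad V=\sum_i\mathbb E'\big[\langle u,X_i'\rangle\psi_{i,k}X_i'\big].$$

The vector $V$ depends only on those $k+1$ pieces, so it is independent of $Y_{j'}$, where $j'=j-k-1\ge1$. Integrating by parts in $Y_{j'}$ shows that $\langle V,\rho_{j'}(Y_{j'})\rangle$ is a weight for $\mathcal F_k$. By Lemma 3 and Minkowski's inequality,
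$$\big\||V|_{S_{j'}^{-1}}\big\|_p^2\le\Big\|\sum_i\mathbb E'\big[\langle u,X_i'\rangle^2\psi_{i,k}^2\big]\Big\|_{p/2}\le\theta_k^2\,u^{\mathsf T}\Sigma u\le\theta_k^2.$$
Conditioning on $V$, this weight has norm at most $\theta_k\Lambda_{j-k-1}$.

Since $|u|\le1/\sigma$, Bernstein's inequality gives $\|\langle u,Y_j\rangle\|_p\le C_1\sqrt p$ for some $C_1\ge1$. Taking $v=S_ju$ and combining (1) with (2),
$$\Lambda_j\le C_1\sqrt p+\sum_{k=0}^{j-2}\theta_k\Lambda_{j-k-1}+2\sqrt n\,\theta^{j-1}.$$
We have $\sum_{k\ge0}2^{k+1}\theta_k<1/4$, and $\theta^{j-1}\le2^{-j-1}$ for $j\ge2$. Induction therefore gives
$$\Lambda_j\le2C_1\sqrt p+2^{1-j}\sqrt n.$$
Take $j=m$. □

**Lemma 8.** If $p\ge2$ and $\tau^2\ge Cp\ell$, then $\|H_T\|_p\le Cp^{m/2}|T|_{S^{-1}}$ for every tensor $T$ of order $m\le3$.

*Proof.* Use Lemma 4 to split $Y$ into four independent parts, each with covariance at least $S/8$. Let $\rho^{(g)}$ be the score of part $g$, evaluated at that part. Integrating by parts once in each of the first $m$ parts shows that $\langle T,\rho^{(1)}\otimes\dots\otimes\rho^{(m)}\rangle$ is a weight for the same functional as $H_T$.

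For any matrix $M$, apply Lemma 7 to each row and use Minkowski's inequality in $L^{p/2}$. This gives
$$\big\||M\rho^{(g)}|\big\|_p\le C\sqrt p\,|MS^{-1/2}|.$$
Use this bound on one index of $T$ at a time, conditioning on the other parts, and finish with (1). □

*Proof of Theorem 1.* Let $m=\lfloor\tau^2/(2C_0p)\rfloor$, so that $m\ge\ell+1$. Separate from the dither $m$ pieces of variance $\tau^2/(2m)$ each. What remains of $Y$ is a dithered sum $Y'$ with covariance at least $S/2$, to which Lemma 8 applies.

Use Lemma 6 with $K=m-1$ and $u^{\mathsf T}Su=1$. This time we extract one more derivative from each $\mathsf R_{i,k}$. With a further independent copy $X_i''$,
$$\mathsf R_{i,0}=\partial_{X_i'}\int_0^1(1-t)\mathsf T_{tX_i'}\,dt,\qquad
\mathsf R_{i,k}=-\mathbb E''\big[\partial_{X_i''}\mathsf A_{X_i''}\big]\mathsf A_{X_i'}\mathsf D_i^{k-1}\quad(k\ge1).$$
Lemma 2 now gives
$$\mathcal F_k(f)=\mathbb E\langle T_k,\nabla^2f(Y)\rangle,\qquad T_k=\sum_i\mathbb E'\big[\langle u,X_i'\rangle X_i'\otimes\Psi_{i,k}\big].$$
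Here $\Psi_{i,k}$ is a vector depending on $X_i'$ and the pieces. For fixed $X_i'$, its length has $L^p$ norm at most $4\theta^{\max(k-1,0)}$. Since $|\Psi|_{S^{-1}}\le|\Psi|/\sqrt\lambda$, Lemma 3 and Minkowski's inequality give
$$\big\||T_k|_{S^{-1}}\big\|_p\le4\theta^{\max(k-1,0)}/\sqrt\lambda.$$
Each $T_k$ is independent of $Y'$. By Lemma 8 for $Y'$, the functional $\sum_k\mathcal F_k$ has a weight of norm at most $Cp/\sqrt\lambda$.

The remainder $\mathcal E_K$ has a weight of norm at most $2\sqrt n\,\theta^{m-1}$. This is also at most $Cp/\sqrt\lambda$, because $n\le e^m$ and $\lambda\le n+\tau^2\le n+2C_0p(m+1)$. Apply (1) to (2) and put $v=Su$. □

**Corollary 9.** If $\tau^2\ge C\ell$, then
$$S^{-1}\preceq\mathcal J\preceq(1+C/\lambda)S^{-1}.$$
If $\tau^2\ge C_\eta\ell$, then $\|H_T\|_2^2\le2(1+\eta)|T|_{S^{-1}}^2$ for every symmetric matrix $T$.

*Proof.* Integration by parts gives $\mathbb E[\rho(Y)Y^{\mathsf T}]=\mathbb I$. So $\rho(Y)-S^{-1}Y$ has covariance $\mathcal J-S^{-1}$, and the first claim is Theorem 1 with $p=2$.

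For the second claim, split $Y$ into $k$ parts, where $k$ is the least power of two exceeding $10/\eta$. For large $C_\eta$, Lemma 4 and the first claim bound the Fisher information of each part by $\mathcal J_g\preceq(1+\eta/10)kS^{-1}$. Now use the weight
$$\binom k2^{-1}\sum_{g<g'}\langle T,\rho^{(g)}\otimes\rho^{(g')}\rangle.$$
Its terms are orthogonal, because the scores are independent and centered. Each has second moment $\mathrm{Tr}(\mathcal J_gT\mathcal J_{g'}T)\le(1+\eta/10)^2k^2|T|_{S^{-1}}^2$. Finally, $\frac{2k}{k-1}(1+\eta/10)^2\le2(1+\eta)$. □

*Proof of Theorem 5.* Rescale so that $BR^2=1$. Let $P$ be the least even integer with $P\ge4L$, and put $\kappa=\gamma\sqrt b$. We interpolate between the two outputs and bound the derivative along the path.

Consider one block of $b$ rows. On input $A'$ it is a dithered sum $Y$ in $\mathbb R^{b\times d}$, with covariance $S=\mathbb I_b\otimes(A'^{\mathsf T}A'+\tau^2\mathbb I)$. On input $A$ it is $Y+X$, where $X=\phi a^{\mathsf T}$ is independent of $Y$. Let $Y_t=Y+\beta X$, where $\beta$ is an independent Bernoulli$(t)$ variable. If $X'=\phi'a^{\mathsf T}$ is an independent copy of $X$, Taylor's formula and $\mathbb EX'=0$ give
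$$\frac d{dt}\mathbb Ef(Y_t)=\mathbb Ef(Y+X')-\mathbb Ef(Y)=\int_0^1(1-x)\,\mathbb E\,\partial_{X'}^2f(Y_t+h_x)\,dx,$$
where $h_x=xX'-\beta X$. Substitute $\mathsf T_{h_x}=\mathrm{Id}+\partial_{h_x}\mathsf A_{h_x}$, and treat the two terms separately.

*The first term* equals $\mathbb E[f(Y_t)H_T/2]$, where $T=\mathbb I_b\otimes aa^{\mathsf T}$. Note that $|T|_{S^{-1}}=\kappa$.

*For the second term*, use half of the dither as a single piece, and let $Y'$ be the rest of $Y$. Lemma 2 replaces $\mathsf A_{h_x}$ by a multiplier $\psi_x$ with $\|\psi_x\|_P\le2$. The term becomes $\mathbb E\langle U,\nabla^3f(Y_t)\rangle$, where
$$U=\mathbb E'\Big[X'\otimes\int_0^1(1-x)\,\psi_x\,X'\otimes h_x\,dx\Big]$$
is independent of $Y'$. We have
$$\mathrm{Cov}(X')\preceq\gamma S,\qquad \mathbb E|X'|_{S^{-1}}^2=b\gamma,\qquad |h_x|_{S^{-1}}^2\le4B\gamma.$$
Lemma 3 and Minkowski's inequality give $\||U|_{S^{-1}}\|_P\le2\kappa\sqrt{B\gamma}$. By Lemma 8 for $Y'$, the second term has a weight whose $L^p$ norm is at most $Cp^{3/2}\kappa\sqrt{B\gamma}$ for every $2\le p\le P$.

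Since $B\gamma\le1/\tau^2\le1/(C_\eta L)$, this last bound is at most $\eta p\kappa/100$. Apply Lemma 8 and Corollary 9 to the first term. Altogether, $\frac d{dt}\mathbb Ef(Y_t)=\mathbb E[f(Y_t)\zeta]$ for a variable $\zeta$ with
$$\|\zeta\|_2\le(1+\eta)\kappa/\sqrt2,\qquad\|\zeta\|_p\le Cp\kappa\quad(2\le p\le P).\tag{3}$$
Taking $f=1$ shows that $\mathbb E\zeta=0$. The identity is an equality of finite signed measures, so it extends to bounded measurable $f$.

Now interpolate independently in all $s$ blocks. Let $F(t)$ be the probability that the output lies in a fixed set $E$. By the product rule, $F'(t)=\mathbb E[\mathbf 1_E\,\Xi]$, where $\Xi=\zeta_1+\dots+\zeta_s$ has independent terms satisfying (3).

We control only $P$ moments, so we use the truncated exponential $e_P(x)=\sum_{k\le P}x^k/k!$. It is positive and convex because $P$ is even. For $0<z\le c\eta/\kappa$, expanding the moments of $\Xi$ and using (3) gives
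$$\mathbb E\,e_P(\pm z\Xi)\le\prod_{j\le s}\Big(1+\sum_{k=2}^P\frac{z^k\,\mathbb E|\zeta_j|^k}{k!}\Big)\le\exp\big((1+2\eta)^2\gamma^2rz^2/4\big).$$
Put $\varepsilon=\max\{(1+2\eta)\gamma\sqrt{rL},\ 2\kappa L/(c\eta)\}$ and $z=2L/\varepsilon$. The right side is then at most $e^L$.

Suppose that $F(t)\ge\delta$ and $|F'(t)|>\varepsilon F(t)$. Jensen's inequality, conditionally on $E$, gives
$$e^L\ge F(t)\,e_P\big(z|F'(t)|/F(t)\big)>\delta\,e_P(2L)\ge\delta e^{2L}/2=e^L.$$
The last inequality is Markov's inequality for a Poisson variable of mean $2L$. This is a contradiction. Hence $\log\max\{F,\delta\}$ is $\varepsilon$-Lipschitz on $[0,1]$, which gives both privacy inequalities. Rescaling $\eta$ completes the proof. □

**Theorem 10.** *Utility Guarantee.* Let $\alpha,\nu\in(0,1)$ and $r\ge\alpha^{-2}\log(2/\nu)$. Suppose that $|\Phi y|^2\in(1\pm\alpha)r|y|^2$ with probability at least $1-\nu$ for each $y$. Then for each $x$, with probability at least $1-3\nu$,
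$$\Big|\tfrac1r|\mathcal M(A)x|^2-\tau^2|x|^2-|Ax|^2\Big|\le C\alpha\big(|Ax|^2+\tau^2|x|^2\big).$$

*Proof.* Expand $|\Phi Ax+\tau Nx|^2$. The hypothesis controls $|\Phi Ax|^2$. Gaussian tail bounds give $|Nx|^2\in(1\pm C\alpha)r|x|^2$ and $|\langle\Phi Ax,Nx\rangle|\le C\alpha\sqrt r\,|\Phi Ax||x|$, each with probability at least $1-\nu$. □

We next show that an arbitrary dithered sum attains the whole privacy curve of the Gaussian mechanism, in the sense of Dong, Roth and Su [10].

**Theorem 11.** Let $0<\delta\le1/4$, and let $Y$ be a dithered sum with $\tau^2\ge C\ell\log(1/\delta)$. For a vector $v$, put
$$\mu=\Big(1+C\sqrt{\log(1/\delta)/\lambda}+C\delta\Big)|v|_{S^{-1}}.$$
Whenever $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ are $(\varepsilon,\delta')$-indistinguishable, $Y$ and $Y+v$ are $(\varepsilon,\delta'+(1+e^\varepsilon)\delta)$-indistinguishable.

*Proof.* Let $\mathcal G$ be the standard normal distribution function, and put $\iota=\mathcal G'\circ\mathcal G^{-1}$. With $\bar q=\min(q,1-q)$, we have $\iota''=-1/\iota$ and $\iota(q)\ge c\bar q\sqrt{2+\log(1/\bar q)}$.

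Let $W=\langle S^{-1}v,Y\rangle/|v|_{S^{-1}}$, which has variance one, and let $\Delta=H_v/|v|_{S^{-1}}-W$, which has mean zero. Let $E$ be an event of probability $q\in[\delta^4,1-\delta^4]$. Apply Hölder's inequality on $E$ or its complement, and Theorem 1 with $p=2+\log(1/\bar q)$. This gives
$$|\mathbb E[\mathbf 1_E\Delta]|\le\eta\,\iota(q),\qquad\eta:=C\sqrt{\log(1/\delta)/\lambda}.\tag{4}$$

Next we bound $\mathbb E[\mathbf 1_EW]$. Define $x_q$ by $\Pr[W>x_q]=q$, and put $h(q)=\mathbb E[W\mathbf 1_{W>x_q}]$. Then $\mathbb E[\mathbf 1_EW]\le h(q)$. Also $h''(q)=-1/g(x_q)$, where $g$ is the density of $W$.

The variable $W$ is a rescaled projection of $Y$ on a unit vector. That projection is a one-dimensional dithered sum of variance at least $\lambda$. So (4) also holds with $\rho_W(W)-W$ in place of $\Delta$, where $\rho_W=-g'/g$. Hence
$$g(x_q)=\mathbb E[\rho_W(W)\mathbf 1_{W>x_q}]\ge h(q)-\eta\,\iota(q).$$
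At a positive interior maximum of $h-(1+\eta)\iota$ on $[\delta^4,1-\delta^4]$, this would give $g(x_q)>\iota(q)$. Then $h''>\iota''\ge(1+\eta)\iota''$, which is impossible at a maximum. At the endpoints, $h\le\delta^2$ by Cauchy-Schwarz. Therefore
$$h(q)\le(1+\eta)\iota(q)+\delta^2\le(1+\eta+C\delta)\iota(q)\qquad\text{for }q\in[\delta,1-\delta].\tag{5}$$

For a set $D$, let $F(t)=\Pr[Y+tv\in D]$, so that $F'(t)=\mathbb E[\mathbf 1_D(Y+tv)H_v]$. By (4) and (5), $F'\le\mu\,\iota(F)$ whenever $F\in[\delta,1-\delta]$. Let $\bar F$ be $F$ clamped to this interval. Integrating gives
$$\bar F(1)\le\mathcal G\big(\mathcal G^{-1}(\bar F(0))+\mu\big)\le e^\varepsilon\bar F(0)+\delta'.$$
Use $|F-\bar F|\le\delta$. The reverse inequality follows on replacing $v$ by $-v$. □

CONSTRUCTION 2. Let $A$ have integer entries and rows of norm at most $R$, where $R\ge1$. Form $\bar A$ by appending $m$ copies of $\frac12\mathbb I_d$, with $m$ even. Publish $\Phi\bar A$, where $\Phi$ has independent random signs.

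This is the pad-and-multiply scheme of [6] with a sign matrix. It needs only fair coins and exact arithmetic, which avoids the floating-point problem of [20].

**Theorem 12.** Let $\tau$ and $\varepsilon$ be as in Theorem 5 with $b=B=1$, and let $m\ge C\tau^2\log^3(2rd/\delta)$. Then the outputs of Construction 2 on $A$ and $A'$ are $(\varepsilon,3e^\varepsilon\delta)$-indistinguishable.

*Proof.* The padding adds an independent centered $\mathrm{Bin}(m,1/2)$ variable to each entry. Let $\beta=\delta/(2rd)$. A rounded $\mathcal N(0,\tau^2)$ variable is within total variation $\beta$ of a law $\nu$ on the integers in $[-H,H]$, where $H=C\tau\sqrt{\log(1/\beta)}$. Lemma 15 in Appendix A.2 gives a law $\omega$ such that $\nu*\omega$ is within $\beta$ of the binomial.

Round the entries of $\mathcal M(A)$, add independent draws from $\omega$, and subtract $m/2$. Since $A$ is integral, this post-processing is within total variation $\delta$ of Construction 2. Apply Theorem 5. □

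**Theorem 13.** *Lower Bounds.* The following hold in dimension one.

1. If $\tau^2\le(\log r)/(2\pi^2)$, then for every $n$ the dithered sign sketches of $n$ ones and of $n-1$ ones can be distinguished with error at most $e^{-\sqrt r/2}$.
2. If $\tau^2\le(\log n)/(2\pi^2)$, then a dithered sum of $n$ signs has $\mathcal JS\ge\sqrt n$.
3. The factor $\lambda^{-1/2}$ in Theorem 1 is optimal.

*Proof.* A dithered sum of $n$ signs satisfies $\mathbb E\cos(\pi Y)=(-1)^ne^{-\pi^2\tau^2/2}$. For the first claim, take the sign of $\sum_{k\le r}\cos(\pi Y_k)$ and apply Hoeffding's inequality. For the second, $\mathbb E[\rho(Y)\sin(\pi Y)]=\pi\,\mathbb E\cos(\pi Y)$, so $\mathcal J\ge\pi^2e^{-\pi^2\tau^2}$.

For the third, take centered Bernoulli$(1/3)$ summands and $\tau^2\le n$. Then
$$|\mathbb E[(\rho(Y)-Y/\lambda)Y^2]|=|\mathbb EY^3|/\lambda\ge c,$$
while $\|Y^2\|_2\le C\lambda$. Thus $\|\rho(Y)-Y/\lambda\|_2\ge c/\lambda$, which matches Theorem 1 for $v=1$ and $p=2$. □

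## 4 Implications of the Main Theorems

**Cut Queries on a Graph.** Let $A$ be the signed incidence matrix, with one row for each pair of vertices and zero rows for absent edges. Then $\gamma$ is at most the effective resistance between the endpoints of the removed edge in the remaining graph.

Take $r\ge\max\{C\alpha^{-2}\log(2/\nu),\,C_\eta^2L\}$. By Theorem 12, Construction 2 protects every edge for which this resistance is at most $\varepsilon/((1+\eta)\sqrt{rL})$. By the accuracy bound for sign matrices [1], the estimate $\frac1r|\Phi\bar A\mathbf 1_U|^2-m|U|/4$ has error at most
$$\alpha\,\mathrm{cut}(U)+\alpha|U|\,\mathrm{polylog}(nr/\delta)$$
with probability at least $1-\nu$. The additive term does not grow with $1/\varepsilon$.

**Directional Covariance Queries on a Matrix.** Privacy on all inputs follows by first estimating the least eigenvalue, as in [21]. Let $R=1$ and $s\ge C_\eta^2L$. Release
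$$\tilde\lambda=\lambda_{\min}(A^{\mathsf T}A)+\mathrm{Lap}(1/\varepsilon_0)-1-L/\varepsilon_0.$$
Then run Figure 1 with
$$\tau^2=\max\big\{C_\eta B\ell L,\ (1+\eta)\sqrt{rL}/\varepsilon-\tilde\lambda\big\}.$$
The eigenvalue has sensitivity one. Except with probability $\delta$, the estimate $\tilde\lambda$ is below the least eigenvalue for both members of a neighbouring pair. For $\varepsilon,\varepsilon_0\le1$, composition gives $(\varepsilon_0+\varepsilon,O(\delta))$-differential privacy. On well-conditioned data, only the dither is added.

**Sums of Random Records and Minibatches.** Suppose that the records other than a target are independent, lie in the unit ball, and have total covariance $\Sigma$. Release the sum of all records with a dither of variance $C\ell\log(1/\delta)$. Theorem 11 hides any two values $x,x'$ of the target, with Gaussian parameter
$$(1+o(1))\,|x-x'|_{(\Sigma+\tau^2\mathbb I)^{-1}}$$
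as $n\to\infty$ and $\delta\to0$. No further assumption on the distributions is needed.

The same statement covers fixed clipped gradients $g_i$ sampled independently at rate $q$, with $\Sigma=q(1-q)\sum_ig_ig_i^{\mathsf T}$.

**Gaussian Approximation.** Theorem 1 also yields one coupling that works in every direction.

**Corollary 14.** Under the hypotheses of Theorem 1,
$$\mathrm{KL}\big(Y\,\|\,\mathcal N(0,S)\big)\le Cd/\lambda.$$
Moreover, $Y$ can be coupled with $\tilde Y\sim\mathcal N(0,S)$ so that, for every $u$,
$$\|\langle u,Y-\tilde Y\rangle\|_p\le Cp\sqrt{u^{\mathsf T}Su/\lambda}.$$

The proof is in Appendix A.3. When $\Sigma$ is a multiple of the identity, we can subtract the dither from both sides. This couples $\sum_iX_i$ with $\mathcal N(0,\Sigma)$, with $L^p$ error $Cp\sqrt\ell$ in each unit direction. Summing over coordinates at $p=2$ recovers the $O(\sqrt{d\log n})$ Wasserstein bound of [11].

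## 5 Conclusion and Future Works

With logarithmic smoothing, a sum of independent bounded vectors gives the privacy predicted by its covariance, in every dimension. For dense and sparse sign transforms, this answers the question of Blocki *et al.* They are not private as they stand, and a small dither gives them the Gaussian guarantee.

Three questions remain open.

- Our privacy theorems use a dither of variance $\log n\cdot\log(1/\delta)$, while the lower bound has a single logarithm. We have also not optimized the absolute constants.
- Theorem 5 needs independent columns, so it does not cover subsampled Hadamard or circulant transforms.
- We do not know whether a $\{-1,0,1\}$ sketch of every graph with small effective resistances is private with no padding at all.

## A Deferred Proofs

### A.1 Proof of Lemma 4

Let $M_i=S^{-1/2}\mathrm{Cov}(X_i)S^{-1/2}$. Then $0\preceq M_i\preceq\mathbb I/\lambda$, $\sum_iM_i\preceq\mathbb I$, and $\sum_i\mathrm{Tr}M_i\le n$. For random signs $\epsilon_i$ and an integer $q\ge1$, the noncommutative Khintchine inequality [9] states that
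$$\mathbb E\,\mathrm{Tr}\Big(\sum_i\epsilon_iM_i\Big)^{2q}\le(2q)^q\,\mathrm{Tr}\Big(\sum_iM_i^2\Big)^q.$$
Over any subset of the indices, the right side is at most $(2q/\lambda)^qn$. Take $q=\lceil\ell\rceil$. Every subset then has a signing whose signed sum has operator norm at most $D=C\sqrt{\ell/\lambda}$.

Split the indices repeatedly according to such signings. If a group is within $D$ of its proportional share of $\sum_iM_i$, then each half is within $D/2+D/2$ of its own share. After $\log_2k$ rounds, give each group an independent dither of covariance $\Gamma/k$. □

### A.2 Factoring a Binomial Distribution

**Lemma 15.** Let $\nu$ be a law on the integers in $[-H,H]$, where $H\ge1$. If $0<\beta\le1/2$ and $m\ge CH^2\log^2(1/\beta)$, then there is a law $\omega$ such that $\nu*\omega$ is within total variation $\beta$ of $\mathrm{Bin}(m,1/2)$.

*Proof.* Let $K=\lceil C'\log(1/\beta)\rceil$ for a large constant $C'$. Let $m_0=\lfloor m/K\rfloor$, which is at least a large multiple of $H^2K$. Let $\mathsf b$ be the mass function of $\mathrm{Bin}(m_0,1/2)$, so that $\mathsf b(y+1)/\mathsf b(y)=(m_0-y)/(y+1)$.

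If $|y-m_0/2|\le cm_0/H$ and $|h|\le H$, this formula gives $|\mathsf b(y-h)/\mathsf b(y)-1|\le1/4$. By Hoeffding's inequality, $\mathsf b$ and $\nu*\mathsf b$ together have mass at most $4^{-K}$ outside that range. Therefore
$$\mathsf e:=\mathsf b-\nu*\mathsf b=\mathsf e_1+\mathsf e_2,\qquad|\mathsf e_1|\le\mathsf b/4,\qquad\|\mathsf e_2\|_1\le4^{-K}.$$

Put $\omega_0=\sum_{k<K}\mathsf e^{*k}*\mathsf b^{*(K-k)}$. Telescoping gives $\nu*\omega_0=\mathsf b^{*K}-\mathsf e^{*K}$, and $\|\mathsf e^{*K}\|_1\le2^{-K}$.

Define $\omega_1$ in the same way, with $\mathsf e_1$ in place of $\mathsf e$. It is nonnegative, because $\sum_{k\ge1}4^{-k}<1$. Also
$$\|\omega_1-\omega_0\|_1\le4^{-K}\sum_{k\ge1}k2^{1-k}=4^{1-K}.$$
Thus $\|\nu*\omega_1-\mathsf b^{*K}\|_1\le C2^{-K}$. Normalize $\omega_1$ and convolve it with $\mathrm{Bin}(m-Km_0,1/2)$. □

### A.3 Proof of Corollary 14

The Gaussian logarithmic Sobolev inequality bounds the relative entropy by $\frac12\mathrm{Tr}(S\mathcal J-\mathbb I)$. The first claim follows from Corollary 9.

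For the coupling, we follow the Ornstein-Uhlenbeck flow, as in [8]. Let $Y_t=e^{-t}Y+\sqrt{1-e^{-2t}}\,G'$, where $G'\sim\mathcal N(0,S)$ is independent, and let $\rho_t$ be its score. The laws of $Y_t$ solve the continuity equation with velocity $S\rho_t(y)-y$. Each is a compactly supported law convolved with a nondegenerate Gaussian, so the velocity is Lipschitz in $y$, locally uniformly in $t$. Its flow $y_t$, started at $Y$, therefore has the law of $Y_t$.

The vector $e^tY_t$ is a dithered sum with covariance $e^{2t}S$. Theorem 1 gives
$$\|\langle u,\dot y_t\rangle\|_p\le Cp\,e^{-t}\sqrt{u^{\mathsf T}Su/\lambda}.$$
Integrating over $t$ shows that $y_t$ converges in $L^p$. Its limit has law $\mathcal N(0,S)$ and is the required $\tilde Y$. □
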